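# On skew-Hamiltonian Matrices with Several Prescribed Krylov Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subspace of $\mathbb R^{2n}$ is known to be a Krylov space of a skew-Hamiltonian matrix exactly when it is isotropic. We ask how many isotropic subspaces can be prescribed as Krylov spaces of one such matrix. Any three Lagrangian subspaces can be prescribed, and four can be prescribed if and only if an explicit rank condition holds. For subspaces of a common dimension $k$, $2\le k\le n$, we find the largest $m$ for which the admissible $m$-tuples have positive measure. It is $6$ if $k=2<n$. Otherwise it is $4$ if $k\in\{3,4,n-1,n\}$ or $(n,k)=(7,5)$, and $3$ in all remaining cases. Applications to matrix recovery and to Hankel forms are given.

## 1. Introduction

Let $V=\mathbb R^{2n}$ carry the form
$$[x,y]=x^TJ_{2n}y,\qquad J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.$$
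A subspace on which the form vanishes is *isotropic*. Its dimension is at most $n$, and in case of equality it is *Lagrangian*. A matrix $H$ is *skew-Hamiltonian* if $[Hx,y]=[x,Hy]$ for all $x,y$, and *Hamiltonian* if $[Hx,y]=-[x,Hy]$. Its Krylov spaces are
$$\mathcal K_j(H,x)=\operatorname{span}\{x,Hx,\dots,H^{j-1}x\}.$$
These notions are connected by a result of Mehrmann and Watkins [8, Prop. 3.3].

**Proposition 1.** *All Krylov spaces of a skew-Hamiltonian matrix are isotropic.*

Saltenberger and Senn [9] proved the converse: every isotropic subspace is a Krylov space of some skew-Hamiltonian matrix. For a Lagrangian subspace, they showed that $n(n+1)/2$ parameters remain free even after the Krylov sequence has been fixed. Can this freedom be used to prescribe further Krylov spaces, and if so, how many?

**Definition 1.** A tuple $(\mathcal U_1,\dots,\mathcal U_m)$ of $k$-dimensional isotropic subspaces is *realizable* if there are a skew-Hamiltonian $H\in\mathbb R^{2n\times 2n}$ and vectors $x_i\in V$ with $\mathcal U_i=\mathcal K_k(H,x_i)$ for all $i$.

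Without the structure, any $\lfloor 2n/k\rfloor$ independent subspaces of dimension $k$ are Krylov spaces of one matrix. With the structure, a parameter count for fixed $k\ge2$ still suggests that about $n/(k-1)$ subspaces can be prescribed. For subspaces in general position, however, the answer never exceeds six. For $2\le k\le n$ it is
$$m(n,k)=\begin{cases}6&\text{if }k=2<n,\\ 3&\text{if }5\le k\le n-2\text{ and }(n,k)\ne(7,5),\\ 4&\text{otherwise.}\end{cases}\tag{1}$$

If the Krylov sequences themselves are prescribed, the problem is linear and is covered by the structured mapping theorems of Mackey, Mackey and Tisseur [6] and Adhikari and Alam [1]. Here the bases are unknown. Stewart [11] allows an unknown basis, but for one subspace and unstructured matrices. Kozlov [5] describes the invariant Lagrangian subspaces of a given skew-Hamiltonian operator. Quadruples of subspaces were classified by Gelfand and Ponomarev [3], and isotropic triples by Herrmann, Lorand and Weinstein [4]. The realizability of four *generic* Lagrangian subspaces is essentially the classical simultaneous reduction of two quadratic forms. To our knowledge, the results for arbitrary Lagrangian quadruples and for $k<n$ are new.

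The paper has three parts.

- (a) Section 2 characterizes the realizable Lagrangian quadruples, with no genericity assumption (Theorem 1). It follows that all Lagrangian triples are realizable (Corollary 1).
- (b) Section 3 shows that the realizable $m$-tuples contain a nonempty open set if $m\le m(n,k)$ and have measure zero otherwise (Theorem 2).
- (c) Section 4 applies this to the recovery of $H$ from its Krylov spaces and to congruence to matrices with Hankel blocks.

### 1.1 Notation and preliminary results

Orthogonality and the symbol $\perp$ always refer to $[\cdot,\cdot]$. A property holds *generically* if it holds on a nonempty Zariski open set. Since symplectic spaces of equal dimension are isomorphic, we use the definitions above in any such space.

The map $H\mapsto[H\cdot,\cdot]$ identifies the skew-Hamiltonian matrices with the alternating forms on $V$, that is, with the dual space of $\Lambda^2V$. Polynomials in a skew-Hamiltonian matrix are skew-Hamiltonian. Hence its primary components are mutually orthogonal.

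By Proposition 1, a Lagrangian subspace $\mathcal L$ is a Krylov space of a skew-Hamiltonian $H$ if and only if $\mathcal L$ is invariant and $H|_{\mathcal L}$ is cyclic. A tuple *splits* along an orthogonal decomposition $V=V'\oplus V''$ if each member is the sum of its intersections with $V'$ and $V''$.

**Proposition 2.** *If a Lagrangian tuple splits into two realizable tuples, then it is realizable.*

*Proof.* Let $H'$ and $H''$ realize the parts. Choose $c\in\mathbb R$ so that $H'$ and $H''+cI$ have disjoint spectra. A direct sum of cyclic operators with disjoint spectra is cyclic, so $H'\oplus(H''+cI)$ realizes the tuple. ∎

## 2. Construction and characterization of realizable Lagrangian tuples

We begin with a construction under a transversality assumption. The splitting technique in its proof is standard in the theory of structured canonical forms; see, e.g., [7].

**Lemma 1.** *Lagrangian subspaces $\mathcal L_1,\dots,\mathcal L_4$ with $\mathcal L_1\cap\mathcal L_3=\mathcal L_2\cap\mathcal L_3=\mathcal L_1\cap\mathcal L_4=0$ form a realizable tuple.*

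*Proof.* We have $V=\mathcal L_1\oplus\mathcal L_3$, and $\mathcal L_2,\mathcal L_4$ are graphs over $\mathcal L_1,\mathcal L_3$, respectively. Thus there is a matrix $N$ with
$$N\mathcal L_1\subset\mathcal L_3,\quad N\mathcal L_3\subset\mathcal L_1,\quad \mathcal L_2=(I+N)\mathcal L_1,\quad\mathcal L_4=(I+N)\mathcal L_3.$$
It is Hamiltonian because the four spaces are isotropic. It suffices to find a skew-Hamiltonian $H$ that commutes with $N$ and has $\mathcal L_1,\mathcal L_3$ as Krylov spaces.

Call a subspace *graded* if it is the sum of its intersections with $\mathcal L_1$ and $\mathcal L_3$. If $Z$ is graded and $N$-invariant, so are $Z^\perp$ and the radical $Z\cap Z^\perp$. If the radical is zero, the tuple splits along $Z\oplus Z^\perp$. By Proposition 2 and induction, we may therefore assume that the only nonzero, nondegenerate, graded, $N$-invariant subspace is $V$. Since $N^2$ is skew-Hamiltonian, its minimal polynomial is then a power $p^r$ of an irreducible polynomial.

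*Case 1: $N$ is invertible.* The symmetric form $[Np(N^2)^{r-1}\cdot,\cdot]$ is nonzero on $\mathcal L_1$, since otherwise $p(N^2)^{r-1}$ would vanish on $\mathcal L_1$ and on $N\mathcal L_1=\mathcal L_3$. Choose $x\in\mathcal L_1$ with $[Np(N^2)^{r-1}x,x]\ne0$.

A nonzero radical of $\mathbb R[N]x$ would meet $\mathbb R[N^2]x$ in a nonzero $N^2$-invariant subspace. It would thus contain $p(N^2)^{r-1}x$, contrary to the choice of $x$. So $V=\mathbb R[N]x$, and $H=N^2$ works with the starting vectors $x$ and $Nx$.

*Case 2: $N$ is nilpotent of even index $q$.* The form $[N^{q-1}\cdot,\cdot]$ is symmetric and nonzero, and it vanishes on $\mathcal L_1\times\mathcal L_3$. Choose $x\in\mathcal L_1\cup\mathcal L_3$ with $[N^{q-1}x,x]\ne0$. The radical of $\mathbb R[N]x$ does not contain $N^{q-1}x$, so it is zero. Again $V=\mathbb R[N]x$, and $H=N^2$ works.

*Case 3: $N$ is nilpotent of odd index $q$.* Choose $x\in\mathcal L_1$ and $y\in\mathcal L_3$ with $[N^{q-1}x,y]=1$. We may arrange that
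$$[N^jx,x]+[N^jy,y]=0\quad\text{for all }j\ge0.\tag{2}$$
Indeed, if (2) fails, the largest offending $j$ is odd and at most $q-2$. Replacing $x$ by $x+cN^{q-1-j}y\in\mathcal L_1$ changes the left side for this $j$ by $-2c$. It affects neither the equations for larger $j$ nor $[N^{q-1}x,y]$. So (2) is reached in finitely many steps.

The vectors $N^{q-1}x\in\mathcal L_1$ and $N^{q-1}y\in\mathcal L_3$ are independent. Hence the sum $\mathbb R[N]x+\mathbb R[N]y$ is direct, and these two vectors span the kernel of $N$ on it. This kernel pairs nondegenerately with $\operatorname{span}\{x,y\}$. The sum therefore has zero radical and equals $V$.

Let $\Sigma$ interchange $N^jx$ and $N^jy$ for all $j$. Then $\Sigma$ commutes with $N$. It is Hamiltonian by (2) and the identity $[N^jy,x]+[N^jx,y]=0$, whose terms vanish for odd $j$ and cancel for even $j$. Thus $H=N\Sigma$ is skew-Hamiltonian and commutes with $N$. Its Krylov sequences $x,Ny,N^2x,\dots$ and $y,Nx,N^2y,\dots$ span $\mathcal L_1$ and $\mathcal L_3$. ∎

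Now let $\mathcal L_i=\operatorname{range}(X_i)$, with $X_i\in\mathbb R^{2n\times n}$, be any four Lagrangian subspaces. For $\mu\in\mathbb R^4$ put
$$M(\mu)=\begin{bmatrix}X_1&X_2&X_3&X_4\\ \mu_1X_1&\mu_2X_2&\mu_3X_3&\mu_4X_4\end{bmatrix},$$
and define
$$\nu=\min_\mu\dim\ker M(\mu),\qquad \tau=\sum_{i<j<l}\dim(\mathcal L_i\cap\mathcal L_j\cap\mathcal L_l)-2\dim\bigcap_{i=1}^4\mathcal L_i.$$
The minimum is attained for generic $\mu$, so both numbers are additive under splitting.

**Theorem 1.** *A Lagrangian quadruple is realizable if and only if $\nu=\tau$.*

*Proof.* *Step 1: removing triple intersections.* Suppose, after renumbering, that $\mathcal T=\mathcal L_1\cap\mathcal L_2\cap\mathcal L_3\ne0$. Choose $v\in\mathcal T$ and $w$ with $[v,w]=1$, taking $w\in\mathcal L_4$ if $v\notin\mathcal L_4$. The plane $P=\operatorname{span}\{v,w\}$ meets each $\mathcal L_i$ in a line. The $P$-component of a vector of $\mathcal L_i$ is orthogonal to this line and hence lies on it. So the tuple splits along $P\oplus P^\perp$.

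On $P$ the tuple is realized by the zero matrix. There $\nu=\tau=2$ if the four lines coincide, and $\nu=\tau=1$ otherwise.

Repeating this gives $V=V_0\oplus V'$, where $V_0$ is a sum of such planes and $\mathcal T$ is Lagrangian in $V_0$. The tuple on $V'$ has the same value of $\nu-\tau$ as the original one. If it is realizable, so is the original one, by Proposition 2.

Conversely, let $H$ realize the original tuple. Then $\mathcal T$ and $\mathcal T^\perp=\mathcal T\oplus V'$ are invariant, so $H$ induces a skew-Hamiltonian operator on $\mathcal T^\perp/\mathcal T\cong V'$. The spaces $\mathcal L_i\cap V'$ are the images of $\mathcal L_i\cap\mathcal T^\perp$. They are cyclic, since restrictions and quotients of cyclic operators are cyclic.

By induction we may now assume that all triple intersections vanish, so that $\tau=0$.

*Step 2: necessity.* Let $H$ realize the tuple, and let $\mu$ have distinct entries. The complex kernel of $M(\mu)$ is isomorphic to
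$$\Big\{(v_1,\dots,v_4): v_i\in\mathcal L_i\otimes\mathbb C,\ \sum v_i=\sum\mu_iv_i=0\Big\},$$
on which $H$ acts componentwise. If this space is nonzero, it contains an eigenvector $(v_i)$, say for the eigenvalue $\lambda$. The two linear equations give
$$v_i=\frac{u+\mu_iw}{\prod_{j\ne i}(\mu_i-\mu_j)}\qquad\text{for some }u,w\in\mathbb C^{2n}.$$
If $u,w$ were dependent, three of the $v_i$ would be nonzero multiples of one vector, which is excluded. So the $v_i$ span four distinct coplanar lines whose cross-ratio is that of $\mu$.

These lines depend only on $\lambda$, because each $H|_{\mathcal L_i}$ is cyclic. Only finitely many cross-ratios can therefore occur, and $\nu=0$.

*Step 3: sufficiency.* Choose $\mu$ with distinct entries and $M(\mu)$ invertible. We construct a version of Siegel's matrix cross-ratio [10] that needs no transversality. Put
$$W=\Big\{v\in\mathcal L_1\times\dots\times\mathcal L_4:\sum v_i=0\Big\},\qquad\pi_\alpha v=\sum\alpha_iv_i\quad(\alpha\in\mathbb R^4).$$
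Then $\pi_\mu:W\to V$ is an isomorphism. The alternating forms $\sigma_{ij}(v,v')=[v_i+v_j,v_i'+v_j']$ on $W$ satisfy
$$\sigma_{12}=\sigma_{34},\quad\sigma_{13}=\sigma_{24},\quad\sigma_{14}=\sigma_{23},\quad\sigma_{12}+\sigma_{13}+\sigma_{14}=0.$$
Consequently,
$$[\pi_\alpha\cdot,\pi_\alpha\cdot]=\sum_{i<j}\alpha_i\alpha_j\sigma_{ij}=a(\alpha)\sigma_{12}+b(\alpha)\sigma_{13},\tag{3}$$
where $a(\alpha)=(\alpha_1-\alpha_3)(\alpha_2-\alpha_4)$ and $b(\alpha)=(\alpha_1-\alpha_2)(\alpha_3-\alpha_4)$. Define a skew-Hamiltonian $C$ by $[C\pi_\mu v,\pi_\mu v']=\sigma_{12}(v,v')$.

If $\pi_\mu v,\pi_\mu v'\in\mathcal L_i$, then $\pi_\alpha v,\pi_\alpha v'\in\mathcal L_i$ for every $\alpha$ that differs from $\mu$ only in entry $i$. The ratio $a(\alpha):b(\alpha)$ is not constant on this line, so (3) gives $\sigma_{12}(v,v')=0$. Hence $C\mathcal L_i\subset\mathcal L_i^\perp=\mathcal L_i$, and the tuple splits along the primary components of $C$.

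Write $a=a(\mu)$ and $b=b(\mu)$. The numbers $a$, $b$ and $a-b=(\mu_1-\mu_4)(\mu_2-\mu_3)$ are nonzero. Under $\pi_\mu$, the forms $\sigma_{12},\sigma_{13},\sigma_{14}$ correspond to
$$C,\qquad (I-aC)/b,\qquad ((a-b)C-I)/b.$$
For $u\in\mathcal L_i\cap\mathcal L_j$, the element of $W$ with $v_i=u$, $v_j=-u$ and other entries zero lies in the kernel of $\sigma_{ij}$. Its image under $\pi_\mu$ is $(\mu_i-\mu_j)u$. So the intersections belonging to the pairings $12|34$, $13|24$ and $14|23$ lie in the eigenspaces of $C$ for $0$, $1/a$ and $1/(a-b)$, respectively.

These three numbers are distinct. On each primary component we can thus renumber so that only $\mathcal L_1\cap\mathcal L_2$ and $\mathcal L_3\cap\mathcal L_4$ can be nonzero. Lemma 1 and Proposition 2 finish the proof. ∎

**Corollary 1.** *Every Lagrangian triple is realizable. For each $n\ge2$, some Lagrangian quadruple is not.*

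*Proof.* Given a triple, put $\mathcal L_4=\mathcal L_3$. Step 1 preserves this equality and reduces to the case $\mathcal L_1\cap\mathcal L_3=\mathcal L_2\cap\mathcal L_4=0$. Then $M(1,0,1,0)$ is invertible, and Theorem 1 applies.

For the second claim, take pairwise independent, coplanar vectors $z_1,z_2,z_3\in\mathbb R^n$. Put $z_4=0$ and $\mathcal L_i=\{(u,z_iz_i^Tu):u\in\mathbb R^n\}$. A realizing $H$ would preserve the hyperplanes $\mathcal L_4\cap\mathcal L_i$ of $\mathcal L_4\cong\mathbb R^n$, $i\le3$. Then $z_1,z_2,z_3$ would be eigenvectors of the transpose of $H|_{\mathcal L_4}$. This forces an eigenspace of dimension at least two, which contradicts cyclicity. ∎

## 3. Isotropic subspaces in general position

Let $2\le k\le n$, and let $\mathcal I$ be the manifold of $k$-dimensional isotropic subspaces of $V$. The realizable $m$-tuples form the image of the rational map
$$\Phi(H,x_1,\dots,x_m)=\big(\mathcal K_k(H,x_i)\big)_{i=1}^m\in\mathcal I^m,$$
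defined where $H$ is skew-Hamiltonian and all these spaces have dimension $k$. Call $(n,k,m)$ *free* if the derivative $d\Phi$ is surjective at some point, and hence generically. Freeness persists when $m$ is decreased.

We determine all free triples by a tangent space computation followed by degenerations. This strategy is familiar from polynomial interpolation [2].

### 3.1 An infinitesimal criterion

Call $(H,x_1,\dots,x_m)$ *regular* if $\dim\mathcal K_{k+1}(H,x_i)=\min(k+1,n)$ for all $i$. At such a point put
$$\mathcal A_i=\mathcal K_{k-1}(H,x_i),\qquad\mathcal B_i=\mathcal K_{k+1}(H,x_i)^\perp,\qquad\mathcal N_i=\mathcal A_i\wedge\mathcal B_i\subset\Lambda^2V.$$
Here $\mathcal A\wedge\mathcal B$ is the span of all $u\wedge v$ with $u\in\mathcal A$, $v\in\mathcal B$. Proposition 1 gives $\mathcal A_i\subset\mathcal B_i$. For nested spaces $\mathcal A\subset\mathcal B$ of dimensions $a\le b$,
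$$\dim(\mathcal A\wedge\mathcal B)=ab-\tbinom{a+1}2.\tag{4}$$
In particular, $\mathcal A\wedge\mathcal B$ depends continuously on such a pair. Subspaces are called *independent* if their sum is direct.

**Lemma 2.** *At a regular point, $d\Phi$ is surjective if and only if $\mathcal N_1,\dots,\mathcal N_m$ are independent.*

*Proof.* For skew-Hamiltonian $E$, let $\rho_i(E)\in\mathcal N_i^*$ be the restriction of $[E\cdot,\cdot]$. Each $\rho_i$ is surjective, and $\rho=(\rho_1,\dots,\rho_m)$ is surjective exactly when the $\mathcal N_i$ are independent. Let $\Phi_i$ be the $i$-th component of $\Phi$. We claim that
$$\rho_i(E)=0\iff d\Phi_i(E,\dot x)=0\text{ for some }\dot x\in V.\tag{5}$$

Write $\mathcal K_j=\mathcal K_j(H,x_i)$. The left side says that $E\mathcal K_{k-1}\subset\mathcal K_{k+1}$. Differentiating the Krylov sequence shows that the right side is the solvability of
$$u_{j+1}-Hu_j=EH^jx_i\quad(0\le j\le k-2),\qquad u_0,\dots,u_{k-1}\in\mathcal K_k.$$
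So it suffices to show that $(u_j)\mapsto(u_{j+1}-Hu_j)$ maps $\mathcal K_k^{\,k}$ onto $\mathcal K_{k+1}^{\,k-1}$. For $k=n$ this follows by recursion from $u_0=0$. For $k<n$ the kernel is spanned by $(H^jx_i)_j$, so the rank is $k^2-1=(k+1)(k-1)$. This proves (5).

The symplectic group acts transitively on $\mathcal I$. Hence every tangent vector at $\mathcal K_k(H,x_i)$ has the form $d\Phi_i(Z_iH-HZ_i,Z_ix_i)$ with $Z_i$ Hamiltonian, and each $d\Phi_i$ is surjective.

Thus $d\Phi$ is surjective if and only if, for all pairs $(E_i,\dot x_i)$, there are a single $E$ and vectors $\dot x_i'$ with $d\Phi_i(E,\dot x_i')=d\Phi_i(E_i,\dot x_i)$ for all $i$. By (5), this is the solvability of $\rho_i(E)=\rho_i(E_i)$ for all $i$, that is, the surjectivity of $\rho$. ∎

Our examples use the matrix $D=\operatorname{diag}(\lambda_1,\dots,\lambda_n,\lambda_1,\dots,\lambda_n)$ with distinct real $\lambda_s$. Its eigenspaces are the planes $V_s=\operatorname{span}\{e_s,e_{n+s}\}\cong\mathbb R^2$, and
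$$\Lambda^2V=\bigoplus_s\Lambda^2V_s\ \oplus\ \bigoplus_{s<t}V_s\wedge V_t.$$
We write $x_{is}$ for the component of $x_i$ in $V_s$. If all components are nonzero, they form a basis of $\mathcal L_i=\mathcal K_n(D,x_i)$.

**Lemma 3.** *For generic $x_1,\dots,x_m$ the following hold.*

*(a) If $l_1,\dots,l_m\le n$, then $\sum_i\mathcal K_{l_i}(D,x_i)$ has dimension $\min(\sum l_i,2n)$. The same is true with a generic skew-Hamiltonian $H$ in place of $D$.*

*(b) For $s\ne t$, any four of the bivectors $x_{is}\wedge x_{it}$ are independent. Hence so are any four of the spaces $\Lambda^2\mathcal L_i$.*

*Proof.* For (a), one example suffices, and by decreasing the $l_i$ we may assume $\sum l_i\le2n$. Cut consecutive strings of lengths $l_1,l_2,\dots$ from $e_1,\dots,e_{2n}$, and let $x_i$ be the sum of the $i$-th string. The eigenvalues within a string are distinct, so the string spans $\mathcal K_{l_i}(D,x_i)$.

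Part (b) holds because the four-dimensional space $V_s\wedge V_t$ has a basis of elements $u\wedge v$ with $u\in V_s$, $v\in V_t$. ∎

### 3.2 Upper bounds

**Lemma 4.** *If $(n,k,m)$ is free, then $m\le m(n,k)$.*

*Proof.* Assume $m\ge3$ and work at a generic point, where the $\mathcal N_i$ are independent. Put $\omega_l=[H^l\cdot,\cdot]$.

First let $k\ge n-1$. Then $\mathcal B_i=\mathcal K_n(H,x_i)$ is invariant, so the $n$ independent forms $\omega_0,\dots,\omega_{n-1}$ annihilate every $\mathcal N_i$. Hence
$$m\dim\mathcal N_1\le\tbinom{2n}2-n=4\tbinom n2.$$
By (4), $\dim\mathcal N_1$ is $\binom n2$ for $k=n$ and $\binom n2-1$ for $k=n-1$. This gives $m\le4$, except for $(n,k)=(3,2)$, where it gives $m\le6$.

Now let $k\le n-2$. Put $a=k-1$ and $w=\min(ma,2n)$, and choose a $w$-dimensional space $W$ containing all $\mathcal A_i$. The spaces $\mathcal A_i\wedge(\mathcal B_i\cap W)\subset\Lambda^2W$ are independent. They are annihilated by $\omega_0,\omega_1,\omega_2$, since $H^l\mathcal A_i\subset\mathcal K_{k+1}(H,x_i)$ for $l\le2$.

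These three forms are generically independent on $\operatorname{span}\{x_1,x_2,x_3\}\subset W$. To see this, take $H=D$ and
$$x_1=e_1+e_{n+3},\qquad x_2=e_2+e_{n+1},\qquad x_3=e_3+e_{n+2}.$$
Then $\omega_l$ has the values $\lambda_1^l,\lambda_2^l,\lambda_3^l$ on $(x_1,x_2),(x_2,x_3),(x_3,x_1)$.

Since $\dim(\mathcal B_i\cap W)\ge w-a-2$, formula (4) yields
$$ma\Big(w-\frac{3a+5}2\Big)\le\binom w2-3.$$
With $d=ma-w=\max(0,ma-2n)$, this becomes
$$d(d+1)\ge m(m-3)a^2-4ma+6.\tag{6}$$
Recall that $n\ge a+3$. Three cases have to be examined.

- If $a=1$ and $m=7$, then $d=0$, and (6) reads $0\ge6$.
- If $a\ge2$ and $m=5$, then $d\le3a-6$, and (6) implies $a^2+13a\le24$, which is false.
- If $a\ge4$ and $m=4$, then $d\le2a-6$, and (6) implies $6a\le24$. This forces $a=4$ and $d=2$, that is, $(n,k)=(7,5)$. ∎

### 3.3 Lower bounds

**Lemma 5.** *The triple $(n,k,4)$ is free for $k\ge n-1$, and $(3,2,6)$ is free.*

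*Proof.* Take $H=D$ and generic $x_i$. For $k\ge n-1$ we have $\mathcal N_i\subset\Lambda^2\mathcal L_i$, so Lemma 3(b) gives the first claim.

For $(3,2,6)$, replace $x_i$ by any $z_i\in\mathcal L_i$ with three nonzero components. Then $\mathcal N_i=z_i\wedge\mathcal L_i$. Let $z_i$ tend to $x_{is}$, where $s=\lceil i/2\rceil$. The limit of $\mathcal N_i$ is spanned by the two bivectors $x_{is}\wedge x_{it}$ with $t\ne s$. Each $V_s\wedge V_t$ contains exactly four of these twelve bivectors, and they are independent by Lemma 3(b). Independence persists near the limit. ∎

**Lemma 6.** *Let $k<n$, and let $(n,k,m)$ be free.*

*(a) If $m(k-1)\le2n$, then $(n+1,k,m)$ is free.*

*(b) If $m=3$ and $3(k+1)\ge2n$, then $(n+1,k+1,3)$ is free.*

*Proof.* Take a generic point $(H,x_1,\dots,x_m)$. Add an orthogonal symplectic plane $P$ to $V$, and extend $H$ by zero on $P$.

(a) With the same starting vectors, $\mathcal N_i$ is replaced by $\mathcal N_i\oplus(\mathcal A_i\wedge P)$. These spaces are independent, because the $\mathcal N_i$ are independent and, by Lemma 3(a), so are the $\mathcal A_i$.

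(b) Choose a basis $p_1,p_2$ of $P$, put $p_3=-p_1-p_2$, and use the starting vectors $\tilde x_i=p_i+\varepsilon(H|_V)^{-1}x_i$ with $\varepsilon\neq0$. Then
$$\mathcal K_{l+1}(H,\tilde x_i)=\mathbb R\tilde x_i\oplus\mathcal K_l(H,x_i).$$
As $\varepsilon\to0$, the new pair $(\tilde{\mathcal A}_i,\tilde{\mathcal B}_i)$ tends to $(\mathcal A_i\oplus\mathbb Rp_i,\ \mathcal B_i\oplus\mathbb Rp_i)$. So $\tilde{\mathcal N}_i$ tends to $\mathcal N_i\oplus(\mathcal B_i\wedge p_i)$.

A relation $\sum b_i\wedge p_i=0$ with $b_i\in\mathcal B_i$ forces $b_1=b_2=b_3$. This vector is orthogonal to $\sum_i\mathcal K_{k+1}(H,x_i)$, which is $V$ by Lemma 3(a). Hence it is zero. The limit spaces are independent, and so are the $\tilde{\mathcal N}_i$ for small $\varepsilon$. ∎

### 3.4 Four subspaces of dimension $n-2$

Two cases are not reached by these lemmas. One is the isolated pair $(7,5)$, for which (6) is an equality.

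**Lemma 7.** *The triple $(n,n-2,4)$ is free for $n=6$ and $n=7$.*

*Proof.* Take $H=D$ and generic $x_1,\dots,x_4$. Let $\mathcal P$ be the space of real polynomials of degree at most $n-4$, so that $\mathcal A_i=\{f(D)x_i:f\in\mathcal P\}$. A prime denotes projection to $V'=V_3\oplus\dots\oplus V_n$.

We shall use the following consequence of Lagrange interpolation. For any $r$ distinct nodes $\lambda_s$, there are nonzero weights $c_s$ with $\sum c_sf(\lambda_s)=0$ whenever $\deg f\le r-2$.

*Step 1: varying the form.* Let $c_s$ be the weights for $\lambda_1,\dots,\lambda_n$. For $\theta\in\mathbb R^n$ with nonzero entries, give $V$ the symplectic form
$$(u,v)\mapsto\sum_s\frac{c_s}{\theta_s}\det(u_s,v_s).$$
The matrix $D$ remains skew-Hamiltonian. Choose $y_{is}\in V_s$ with $\det(x_{is},y_{is})=1$, and put $y_i(\theta)=\sum_s\theta_sy_{is}$. This vector is orthogonal to $\mathcal K_{n-1}(D,x_i)$, so $\mathcal B_i=\mathcal L_i\oplus\mathbb Ry_i(\theta)$.

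A relation among the $\mathcal N_i$ therefore gives $f_i\in\mathcal P$ and $\eta_i\in\mathcal A_i\wedge\mathcal L_i$ with
$$\sum_i\big(f_i(D)x_i\wedge y_i(\theta)+\eta_i\big)=0,\qquad\sum_if_i=0.\tag{7}$$
The second equation comes from the $\Lambda^2V_s$-components of the first.

It suffices to show that (7) has only the zero solution. This is a Zariski open condition on $\theta\in\mathbb R^n$. Keeping both equations, we may therefore check it at $\theta=(1,\varepsilon,0,\dots,0)$ for some $\varepsilon\ne0$.

*Step 2: a smaller system.* For this $\theta$, the $\Lambda^2V'$-component of (7) is $\sum\eta_i'=0$. Lemma 3(b) gives $\eta_i'=0$ for each $i$. Since $\mathcal L_i=\mathcal A_i\oplus\operatorname{span}\{x_{i1},x_{i2},x_{i3}\}$, we have
$$\mathcal A_i\wedge\mathcal L_i=\Lambda^2(\mathcal A_i\oplus\mathbb Rx_{i3})\oplus(\mathcal A_i\wedge x_{i1})\oplus(\mathcal A_i\wedge x_{i2}).$$
The first summand projects isomorphically onto $\Lambda^2\mathcal L_i'$, and the others project to zero. Hence
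$$\eta_i=g_i(D)x_i\wedge x_{i1}+\varepsilon\,h_i(D)x_i\wedge x_{i2}\qquad\text{with }g_i,h_i\in\mathcal P.$$

Define the vector polynomials $a_i=f_iy_{i1}+g_ix_{i1}$ and $b_i=f_iy_{i2}+h_ix_{i2}$, with values in $V_1$ and $V_2$. Then $f_i=\det(x_{i1},a_i)=\det(x_{i2},b_i)$, and the first equation in (7) reads
$$\sum_{i,s}x_{is}\wedge\big(a_i(\lambda_s)+\varepsilon b_i(\lambda_s)\big)=0.$$
Let $Y_s\in\mathbb R^{2\times4}$ have the columns $x_{1s},\dots,x_{4s}$. Let $F,G\in\mathcal P^{4\times2}$ have the rows $(J_2a_i)^T$ and $(J_2b_i)^T$. Comparing components gives
$$\begin{gathered}Y_sF(\lambda_s)=Y_sG(\lambda_s)=0\quad(s\ge3),\\ Y_2F(\lambda_2)=\varepsilon J_2\big(Y_1G(\lambda_1)\big)^TJ_2,\\ (FY_1)_{ii}=(GY_2)_{ii}\quad(1\le i\le4),\qquad\operatorname{tr}(FY_1)=0.\end{gathered}\tag{8}$$

If $F=G=0$, then all $f_i$ and $\eta_i$ vanish. The coefficients of the linear system (8) are polynomials in $\varepsilon,Y_1,\dots,Y_n$. It is thus enough to find one choice of these parameters, however degenerate, for which (8) forces $F=G=0$.

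*Step 3: a special choice.* Keep $Y_3,\dots,Y_n$ generic, and take
$$\varepsilon=0,\qquad Y_1=\begin{bmatrix}1&0&0&0\\0&1&0&0\end{bmatrix},\qquad Y_2=\begin{bmatrix}0&\delta&1&0\\0&\delta&0&1\end{bmatrix}$$
with small $\delta\ne0$. The last line of (8) becomes
$$F_{11}=F_{22}=0,\qquad G_{31}=G_{42}=0,\qquad G_{21}=-G_{22}.$$
The equations for $F$ and $G$ are now separate.

Column $j$ of $F$ satisfies
$$F_{jj}=0,\qquad\sum_iF_{ij}(D)x_i'=0,\qquad F_{3j}(\lambda_2)=F_{4j}(\lambda_2)=-\delta F_{2j}(\lambda_2).$$
If we set $\delta=0$ in these equations, they describe a relation among
$$\mathcal K_{n-3}(D,x'_{3-j}),\qquad\mathcal K_{n-4}\big(D,(D-\lambda_2I)x_3'\big),\qquad\mathcal K_{n-4}\big(D,(D-\lambda_2I)x_4'\big).$$
The map $D-\lambda_2I$ is invertible on $V'$, and $3n-11\le2(n-2)$ because $n\le7$. By Lemma 3(a), applied in $V'$, these three spaces are independent. So the equations have only the zero solution for $\delta=0$, and hence for small $\delta$. Thus $F=0$.

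With $q=G_{21}$, the equations for $G$ are
$$\begin{aligned}G_{11}(D)x_1'+q(D)x_2'+G_{41}(D)x_4'&=0,\\ G_{12}(D)x_1'-q(D)x_2'+G_{32}(D)x_3'&=0.\end{aligned}$$
For $s\ge3$ write
$$x_{2s}=\alpha_sx_{1s}+\beta_sx_{4s}=\gamma_sx_{1s}+\zeta_sx_{3s}.$$
The vectors $\alpha,\beta,\gamma,\zeta\in\mathbb R^{n-2}$ are jointly generic, since any values with $\beta_s\zeta_s\ne0$ are attained by a choice of $x_{3s}$ and $x_{4s}$. Up to sign, the values of $G_{11},G_{41},G_{12},G_{32}$ at $\lambda_s$ are $q(\lambda_s)$ times $\alpha_s,\beta_s,\gamma_s,\zeta_s$. With the weights $c_s'$ for $\lambda_3,\dots,\lambda_n$, we obtain
$$\sum_{s\ge3}c_s'\,\xi_s\,q(\lambda_s)=0\qquad\text{for }\xi=\alpha,\beta,\gamma,\zeta.$$
These are four generic linear conditions on $q$, and $\dim\mathcal P=n-3\le4$. So $q=0$. The other entries of $G$ then vanish at $n-2$ nodes, and $G=0$. ∎

### 3.5 The exact number

**Theorem 2.** *Let $2\le k\le n$, and let $m(n,k)$ be given by (1). If $m\le m(n,k)$, the realizable $m$-tuples of $k$-dimensional isotropic subspaces of $\mathbb R^{2n}$ contain a nonempty open subset of $\mathcal I^m$. If $m>m(n,k)$, they form a set of measure zero.*

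*Proof.* If $m>m(n,k)$, every point is critical for $\Phi$ by Lemma 4, and Sard's theorem applies. For the first claim, the implicit function theorem reduces us to showing that $(n,k,m(n,k))$ is free.

Lemmas 5 and 7 cover $k\ge n-1$ and the pairs $(6,4)$ and $(7,5)$. The free triples $(3,2,6)$, $(4,3,4)$ and $(6,4,4)$ all satisfy $m(k-1)=2n$. Lemma 6(a) therefore extends them to all larger $n$. This settles every case with $m(n,k)>3$.

Finally, $(n,k,3)$ is always free, by induction on $n$. We may assume $k\le n-2$. If $3(k-1)\le2(n-1)$, apply Lemma 6(a) to $(n-1,k,3)$. Otherwise $k>5$ and $3k\ge2(n-1)$, so Lemma 6(b) applies to $(n-1,k-1,3)$. ∎

The generic rank of $d\Phi$ does not change under complexification, and the complex isotropic Grassmannian is irreducible. Hence over $\mathbb C$, with the same bilinear form, a generic $m$-tuple is realizable if and only if $m\le m(n,k)$.

## 4. Applications

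Suppose that a Krylov method is run to completion from several starting vectors, and only the resulting subspaces are recorded. Generically, four runs determine the matrix up to taking polynomials.

**Corollary 2.** *Let $n\ge2$. For generic skew-Hamiltonian $H$ and generic $x_1,\dots,x_4$, the skew-Hamiltonian matrices that leave all four spaces $\mathcal K_n(H,x_i)$ invariant are exactly the polynomials in $H$.*

*Proof.* These matrices form the kernel of the map $\rho$ from Lemma 2, with $k=n$. By Lemma 5, this kernel has dimension $\binom{2n}2-4\binom n2=n$. It contains the independent matrices $I,H,\dots,H^{n-1}$. ∎

The number $[H^rx_i,H^sx_j]$ depends on $r,s$ only through $r+s$. Corollary 1 thus shows that any three Lagrangian subspaces have basis matrices $X_i$ for which all $X_i^TJ_{2n}X_j$ are Hankel matrices. Theorem 2 has a consequence of the same kind. Let $\mathcal G$ be the space of real skew-symmetric matrices with $m\times m$ blocks of size $k\ge2$ and zero diagonal blocks.

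**Corollary 3.** *The set of $G\in\mathcal G$ that are congruent, by a block diagonal matrix, to a matrix with Hankel blocks has positive measure if and only if $m\le6$ for $k=2$, $m\le4$ for $k\in\{3,4\}$, and $m\le3$ for $k\ge5$.*

*Proof.* Choose $n\ge\max(mk,k+3)$, so that the stated bounds equal $m(n,k)$. Let $\mathcal X$ be the manifold of matrices $X=[X_1\ \cdots\ X_m]\in\mathbb R^{2n\times mk}$ of full column rank with $X^TJ_{2n}X\in\mathcal G$.

The map $X\mapsto X^TJ_{2n}X$ is a submersion of $\mathcal X$ onto $\mathcal G$. The map $X\mapsto(\operatorname{range}X_i)_i$ is a submersion onto an open set of full measure in $\mathcal I^m$. Under a surjective submersion, a set is null exactly when its preimage is null. By Theorem 2, it remains to show that the ranges are realizable exactly when they have bases giving Hankel blocks.

Krylov bases give Hankel blocks. Conversely, let the blocks be Hankel, and let $u_{i,1},\dots,u_{i,k}$ be the columns of $X_i$. Prescribe
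$$\beta(u_{i,r},\cdot)=[u_{i,r+1},\cdot]\qquad(r<k).$$
The vectors $u_{i,r}$ are independent, and the Hankel property gives $\beta(u_{i,r},u_{j,s})=-\beta(u_{j,s},u_{i,r})$ for $r,s<k$. So $\beta$ extends to an alternating form $[H\cdot,\cdot]$ on $V$, and $Hu_{i,r}=u_{i,r+1}$ for $r<k$. ∎

## 5. Conclusions

The existence theorem of [9] extends from one Lagrangian subspace to any three, and a rank condition decides the case of four. For isotropic subspaces of a common dimension $k\ge2$, the realizable $m$-tuples have positive measure exactly when $m\le m(n,k)$, a number that is always $3$, $4$ or $6$. Over $\mathbb R$, Theorem 2 provides an open set of realizable tuples, and we have not determined in general whether almost every tuple is realizable. Subspaces of unequal dimensions are also not treated here.
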